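# What the total information coefficient measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The total information coefficient TIC of Reshef et al. and its efficiently computable variant TIC$_e$ are used to screen large data sets for dependent pairs of variables. Each adds up maximized mutual information scores over all grid sizes with at most $B(n)$ cells. The related statistic MIC has a known population value, but none has been identified for TIC.

We find the large-sample limits of TIC and TIC$_e$ for every distribution with continuous marginals. When $B(n)$ diverges and is $o(n)$, both statistics, divided by $2B\log\log B$, converge almost surely to Shannon's mutual information. When $B(n)$ is proportional to $n$, the limits are given by a variational formula. When $B(n)/n\to\infty$, both statistics, after an explicit centering and scaling, estimate Pearson's mean square contingency. As a consequence, the associated independence tests are consistent whenever $B(n)\to\infty$, with no upper bound on $B(n)$.

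## 1 Introduction

A search for relationships among many variables often has two stages. Pairs that look independent are discarded, and the remaining pairs are ranked by strength. Reshef, Reshef, Finucane, Sabeti and Mitzenmacher [1] proposed to carry out both stages with one object, the *characteristic matrix* of [2]. Its $(k,\ell)$ entry is the largest mutual information that a $k$-by-$\ell$ grid extracts from the data, divided by $\log\min\{k,\ell\}$. The user chooses a *budget* $B(n)$ and keeps the entries with $k\ell\le B(n)$. Their maximum, the maximal information coefficient (MIC), is used for ranking. Their sum, the total information coefficient (TIC), is used for screening, and its variant TIC$_e$ has high power in simulations [1, 3].

The maximum is much better understood than the sum. Its population value $\mathrm{MIC}_*$ is characterized in three ways in [1]. For the sum, [1] shows that the population version is $\Omega(B\log\log B)$ under dependence, and states that the test is consistent for diverging budgets $B(n)=O(n^{1-\varepsilon})$. Lazarsfeld and Johnson [4] later found an error in the convergence lemma behind that statement, and repaired the lemma for $B(n)=O(n^\alpha)$ with $\alpha<1/2$. None of this tells us which property of a distribution makes TIC large.

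In this paper we ask what TIC and TIC$_e$ estimate. The answer depends on the budget.

1. **For sublinear budgets they estimate mutual information** (Theorems 1 and 2). The normalization that distinguishes $\mathrm{MIC}_*$ from mutual information leaves no trace in the limit of the sum.
2. **For linear budgets they estimate a variational quantity** (Theorem 3). It equals mutual information plus the largest sampling bias that can be collected by choosing where the grid lines go.
3. **For superlinear budgets they estimate Pearson's mean square contingency** (Theorem 4), once a deterministic term is subtracted. This includes the case in which the budget is removed altogether.

In each regime the limit is strictly smallest under independence. The tests are therefore consistent for every diverging budget (Theorem 5). MIC behaves very differently: for even $n$ it equals $1$ on every sample as soon as $B(n)\ge 2n$.

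The closest earlier result is due to Heller et al. [5]. They show that the *average* of the empirical mutual information over all $m$-by-$m$ rank grids estimates mutual information, provided that the density is continuous, the mutual information is finite, $m\to\infty$ and $m=o(\sqrt n)$. Our first result is an analogue for maximized grids, with no density assumption. Averages of the characteristic matrix were also proposed by Luedtke and Tran [6]. For a *fixed* partition, the Poisson form of the bias at linear size appears in Paninski [7], and the use of coincidences in sparse tables is well established [8, 9].

Most of our work goes into the maximization over grids when the table is sparse. We show that, for all but a negligible set of grid sizes, optimizing an axis either has no first-order effect on the number of coincidences or doubles it. We also locate the boundary between these two cases. Our proofs do not use the convergence lemmas of [1] or [4].

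## 2 Preliminaries

Throughout, $(X,Y)$ has continuous marginals, and $D_n$ consists of the first $n$ terms of an i.i.d. sequence with its law. Our statistics depend only on ranks, so we take $X$ and $Y$ uniform on $[0,1]$ and write $\mu$ for their joint law. Logarithms are natural. If $\mu$ has a density $c$, its mutual information and mean square contingency [10] are
$$I=\int c\log c,\qquad \chi^2=\int (c-1)^2=\|c\|_2^2-1 .$$
If $\mu$ has no density, both are infinite. Both vanish exactly under independence, and $I\le\log(1+\chi^2)$.

A $k$-by-$\ell$ grid $G$ has $k$ rows and $\ell$ columns, which we call *bins* and allow to be empty. We write $I(\mu|_G)$ and $I(D_n|_G)$ for the mutual information of the induced tables, and recall that $I=\sup_G I(\mu|_G)$ [11].

A partition of one axis into $k$ bins is *balanced* if every bin holds $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ sample points. Its entropy is denoted $h_n(k)$. The sample *equipartition* is a balanced partition whose sequence of bin counts is fixed in advance as a function of $n$ and $k$. Any such rule may be used.

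**Definition 2.1** ([1]). Let $\hat I_{k,\ell}$ be the maximum of $I(D_n|_G)$ over all $k$-by-$\ell$ grids. Let $\hat I^e_{k,\ell}$ be the maximum over those that equipartition the axis with more bins (a prescribed axis if $k=\ell$). Then
$$\mathrm{TIC}=\sum_{k\ell\le B}\frac{\hat I_{k,\ell}}{\log\min\{k,\ell\}},\qquad \mathrm{TIC}_e=\sum_{k\ell\le B}\frac{\hat I^e_{k,\ell}}{\log\min\{k,\ell\}} .$$

Here and below $B=B(n)$, and sums run over $k,\ell\ge2$. Replacing $D_n$ by $\mu$ gives the population sums, which we denote $S_B$ and $S^e_B$. When treating a single entry we assume $k\le\ell$, with the columns equipartitioned in $\hat I^e_{k,\ell}$. The other case follows by exchanging $X$ and $Y$.

## 3 The population value of the total information coefficient

It helps to view the total information coefficient as a weighted sum of unnormalized mutual informations. Its total weight is
$$W(B)=\sum_{k\ell\le B}\frac1{\log\min\{k,\ell\}}=2\sum_{2\le k\le\sqrt B}\frac{B}{k\log k}+O(B)=2B\log\log B+O(B).\tag{1}$$
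By the same calculation, the entries with $\min\{k,\ell\}\le K$ have weight $O(B\log\log K)$ for $K\ge3$. Almost all of the weight therefore moves to grids that are fine in both directions.

**Theorem 1.** *As $B\to\infty$, both $S_B/W(B)$ and $S_B^e/W(B)$ converge to $I\in[0,\infty]$.*

*Proof.* Clearly $S^e_B\le S_B\le I\,W(B)$. Fix $a<I$ and a $k_0$-by-$k_0$ grid $G_0$ with $I(\mu|_{G_0})>a$. Let $k,\ell\ge K\ge k_0$. On the equipartitioned axis, move each line of $G_0$ to the nearest line of the equipartition. This moves mass at most $k_0/K$, and the resulting grid can be refined to an admissible $k$-by-$\ell$ grid.

Mutual information is uniformly continuous on $k_0$-by-$k_0$ tables. So for large $K$, the maximized mutual information exceeds $a$ whenever $k,\ell\ge K$. These entries carry a fraction $1-o(1)$ of the weight. ∎

Kinney and Atwal [12] argued for mutual information over MIC, in part because it satisfies the data processing inequality. Reshef et al. [1] showed that $\mathrm{MIC}_*$ is continuous in statistical distance while mutual information is not. By Theorem 1, the population value of TIC satisfies the data processing inequality and is discontinuous. In the limit, the two-stage procedure of [1] screens with mutual information and ranks with $\mathrm{MIC}_*$.

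## 4 Three regimes for the budget

We now turn to the statistics themselves. Their behavior is governed by the average number of points per cell, which can be large, of constant order, or small.

### 4.1 First regime: sublinear budgets give mutual information

**Theorem 2.** *If $B\to\infty$ and $B=o(n)$, then $\mathrm{TIC}/W(B)$ and $\mathrm{TIC}_e/W(B)$ converge almost surely to $I\in[0,\infty]$.*

*Proof.* See Appendix A. ∎

The theorem covers the commonly used budget $B=n^{0.6}$. Its proof also applies to the faster EquicharClump version of TIC$_e$ from [1].

### 4.2 Second regime: linear budgets give a variational formula

When a cell holds a bounded number of points, its sampling bias no longer vanishes. A cell with expected count $x$ adds about $\beta(x)/n$ to the empirical mutual information, where
$$\beta(x)=\mathbf E\,[N\log(N/x)],\qquad N\sim\mathrm{Poisson}(x),\qquad\beta(0)=0 .$$
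The maximization can exploit this by varying the spacing of the grid lines. In the next definition, $U$ and $V$ represent the local densities of vertical and horizontal lines.

**Definition 4.1.** Put $\Phi(s,z)=s\,\beta(z/s)$ and $\Phi(0,z)=0$. For $t>0$ and $I<\infty$, let
$$J_t=I+\sup\ \mathbf E\,\Phi\big(tUV,\ c(X',Y')\big).$$
The supremum is over independent pairs $(X',U)$ and $(Y',V)$ in which $X',Y'$ are uniform on $[0,1]$ and $U,V$ are nonnegative with mean at most $1$. Let $J^e_t$ be the average of the two quantities obtained by imposing $U\equiv1$ and by imposing $V\equiv1$. If $I=\infty$, put $J_t=J_t^e=\infty$.

**Theorem 3.** *If $B/n\to b\in(0,\infty)$, then in probability*
$$\frac{\mathrm{TIC}}{W(B)}\to\frac1b\int_0^bJ_t\,dt,\qquad\frac{\mathrm{TIC}_e}{W(B)}\to\frac1b\int_0^bJ^e_t\,dt .$$

*Proof.* See Appendix B. ∎

These limits are positive even under independence, but dependence always increases them.

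**Proposition 1.** *Under independence, $J_t$ and $J^e_t$ have a common value $j_t>0$. Whenever $I<\infty$,*
$$J_t\ \ge\ J_t^e\ \ge\ j_t+\frac{\|c-1\|_1^2}{2(t+2)} .$$

*Proof.* If $c\equiv1$, only the law of $UV$ matters. Every nonnegative law with mean at most $1$ is already available when $U\equiv1$, and likewise when $V\equiv1$. This gives a common value $j_t\ge t\beta(1/t)>0$.

Let $\psi(x)=\mathbf E[N\log N]=x\log x+\beta(x)$. Then $\psi''(x)$ is the expected second forward difference of $N\log N$, so
$$\psi''(x)\ge\mathbf E\frac1{N+1}\ge\frac1{x+1}.$$
Hence $\gamma_s(z)=z\log z+\Phi(s,z)$, which equals $s\psi(z/s)+z\log s$ for $s>0$, satisfies $\gamma_s''(z)\ge1/(s+z)$ for all $s\ge0$. By Taylor's theorem,
$$\gamma_s(z)\ge\Phi(s,1)+\gamma_s'(1)(z-1)+\frac{(z-1)^2}{2(s+z+1)} .$$
Put $s=tV$ and $z=c(X',Y')$, and integrate over $X'$ first. The linear term vanishes because the marginals are uniform. By Cauchy–Schwarz, the last term has mean at least $\|c-1\|_1^2/(2(t+2))$. Take the supremum over $V$, and repeat with the axes exchanged. ∎

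### 4.3 Third regime: superlinear budgets give the mean square contingency

When cells far outnumber points, most of the empirical mutual information is forced by counting. The joint entropy is at most $\log n$, so for every sample
$$\hat I_{k,\ell}\ \ge\ \hat I^e_{k,\ell}\ \ge\ f_{k,\ell}:=\max\{0,\ h_n(k)+h_n(\ell)-\log n\}.$$
Equality holds if $\max\{k,\ell\}\ge n$. We subtract this floor and rescale what is left.

**Definition 4.2.** For $k\le\ell$ let
$$\omega^e_{k,\ell}=1+\mathbf 1\{k^3\ell>n^3\},\qquad \omega_{k,\ell}=\big(1+\mathbf 1\{k^3\ell>n^3\}\big)\big(1+\mathbf 1\{k\ell^3>n^3\}\big),$$
and extend both symmetrically. Define
$$F_n=\sum_{k\ell\le B}\frac{f_{k,\ell}}{\log\min\{k,\ell\}},\qquad A_n=n\log2\sum_{\substack{n<k\ell\le B\\ k,\ell\le n}}\frac{\omega_{k,\ell}}{k\ell\,\log\min\{k,\ell\}} .$$
Define $A_n^e$ in the same way using $\omega^e$. None of these quantities depends on the data.

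**Theorem 4.** *If $B/n\to\infty$, then in probability*
$$\frac{\mathrm{TIC}-F_n}{A_n}\to1+\chi^2,\qquad\frac{\mathrm{TIC}_e-F_n}{A^e_n}\to1+\chi^2 .$$
*This includes the case $\chi^2=\infty$.*

*Proof.* See Appendix D. ∎

Once $B\ge n^2$, the centered statistics no longer depend on $B$. The next corollary thus describes the total information coefficient with no budget.

**Corollary.** *If $B\ge n^2$, then in probability*
$$\frac{\mathrm{TIC}_e-F_n}{n\log n}\to2\log2\cdot\log\frac{2^9}{3^5}\cdot(1+\chi^2),\qquad\frac{\mathrm{TIC}-F_n}{n\log n}\to2\log2\cdot\log\frac{2^{19}}{3^{11}}\cdot(1+\chi^2).$$

*Proof.* Substitute $k=n^x$ and $\ell=n^y$. The terms with $\min\{k,\ell\}\le n^\varepsilon$ contribute $O(\varepsilon n\log n)$ to $A_n$, and the rest form a Riemann sum. So $A_n/(n\log n)$ tends to $2\log 2\iint\omega\,x^{-1}dx\,dy$, taken over $\{0<x\le y\le1,\ x+y>1\}$, and likewise for $A_n^e$.

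The integral of $1/x$ over this triangle is $\log2$. Over the part where $x+3y>3$ it is $\log(4/3)$, and over the smaller part where $3x+y>3$ it is $\log(256/243)$. These three integrals enter with coefficients $1,0,1$ for $\omega^e$ and $1,1,2$ for $\omega$. ∎

We now explain where Theorem 4 comes from. For $k\le\ell\le n$ write
$$m=\frac nk,\qquad r=\frac n\ell,\qquad\lambda=\frac n{k\ell},\qquad\nu=n\lambda=mr .$$
Thus $m$, $r$ and $\lambda$ are the average counts in a row, a column and a cell. When $\lambda$ is small, nearly every occupied cell holds one point, and each cell with two points adds $(2\log2)/n$ to the floor. A fixed balanced grid has about $\nu(1+\chi^2)/2$ such coincidences. This accounts for Pearson's coefficient.

The factors $\omega$ come from the maximization. Unequal rows lose entropy, but rows of sizes $\lfloor m\rfloor$ and $\lceil m\rceil$ can be reordered for free. Over a stretch of about $m^2$ ranks, reordering can shift the lines by a whole row. Close pairs of points occur about $1/\lambda$ ranks apart. So if $m^2\lambda\ll1$, the rows can be steered to capture essentially every pair that fits in a row, and this doubles the count. If $m^2\lambda\gg1$, we will see that there are too few essentially different partitions for the maximization to matter.

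**Definition 4.3.** An axis with average bin count $s\in\{m,r\}$ is *stiff* if $s^2\lambda\ge\log^5n$. It is *loose* if $s^2\lambda\le\log^{-5}n$ and $\operatorname{dist}(s,\mathbb Z)\ge\log^{-3}n$. A sequence of sizes $k_n\le\ell_n\le n$ is *regular* if $\lambda\to0$, $r\ge\log^5n$, and each axis is stiff or loose.

Note that $m^2\lambda=n^3/(k^3\ell)$ and $r^2\lambda=n^3/(k\ell^3)$. Hence $\omega$ and $\omega^e$ contain one factor of $2$ for each loose axis that is optimized. The following is the main technical result of the paper.

**Proposition 2.** *Along every regular sequence,*
$$\frac{\hat I_{k,\ell}-f_{k,\ell}}{\omega_{k,\ell}\,\lambda\log2}\to1+\chi^2\qquad\text{and}\qquad\frac{\hat I^e_{k,\ell}-f_{k,\ell}}{\omega^e_{k,\ell}\,\lambda\log2}\to1+\chi^2$$
*in probability. If $\chi^2<\infty$, the convergence also holds in $L^1$.*

*Proof.* See Appendix C. ∎

## 5 Independence testing at every budget

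Under independence the ranks form a uniformly random permutation, so the null laws of TIC and TIC$_e$ depend only on $n$ and $B$. The right-tailed test at a fixed level rejects when the statistic exceeds the corresponding null quantile.

**Theorem 5.** *If $B(n)\to\infty$, the right-tailed tests based on $\mathrm{TIC}$ and $\mathrm{TIC}_e$ are consistent against every dependent distribution with continuous marginals.*

*Proof.* Every subsequence has a further subsequence along which $B/n$ converges in $[0,\infty]$. It suffices to show that the power tends to $1$ along such a subsequence. There, one of Theorems 2, 3 and 4 applies.

Using Proposition 1 in the linear case, we obtain a deterministic increasing affine function of the statistic that has a finite limit under independence and a strictly larger limit under the alternative. Fix a number between the two limits. The transformed null quantile is eventually below this number, and under the alternative the transformed statistic exceeds it with probability tending to $1$. ∎

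The test uses the original statistic and requires none of the centering or scaling constants.

## 6 Conclusion

We have determined what the total information coefficient measures.

- Its population value is mutual information, which it estimates at every diverging sublinear budget.
- At linear budgets its limit is given by a variational formula, and at superlinear budgets it estimates the mean square contingency.
- Its independence test is consistent at every diverging budget.

For TIC, then, the budget selects which measure of dependence is being estimated, and consistency of the test imposes no upper limit on it.

These results are asymptotic, and convergence can be very slow. The entries with $\min\{k,\ell\}=2$ keep a share of order $1/\log\log B$ of the weight in (1). At realistic sample sizes TIC is still strongly influenced by coarse grids, so Theorem 2 should not be read as recommending it for estimating mutual information. Likewise, Theorem 5 does not say that large budgets give good power. Theorems 3 and 4 concern the exact statistics, and we have not extended them to EquicharClump. The limiting null distribution of TIC$_e$ and its power against shrinking alternatives are natural next questions.

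## Appendix A. Proof of Theorem 2

We bound the entries from below and from above.

**Lemma A.1.** *For every $a<I$ there is a $K$ such that, almost surely, for all large $n$ we have $\hat I^e_{k,\ell}>a$ for all $k,\ell\ge K$.*

*Proof.* Take $G_0$ as in the proof of Theorem 1. Almost surely $I(D_n|_{G_0})\to I(\mu|_{G_0})>a$. Moving its lines on one axis to lines of a sample equipartition with at least $K$ bins moves at most a fraction $k_0(1/K+1/n)$ of the points. Conclude by uniform continuity as before. ∎

The lines may be moved on both axes, so the lemma also holds for EquicharClump. The upper bound uses the method of types and the change of measure from the proof of Stein's lemma [11].

**Lemma A.2.** *Suppose $I<\infty$ and $B=O(n)$, and let $T=\binom{n+B}{B}$. Almost surely,*
$$\max_{k\ell\le B}\hat I_{k,\ell}\le I+\frac{3\log T}{n}+o(1).$$

*Proof.* For each length at most $B$, there are at most $T$ vectors $v$ of nonnegative integers with sum $n$. Their multinomial coefficients satisfy
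$$T^{-1}e^{nH(v/n)}\le\binom nv\le e^{nH(v/n)},$$
where $H$ is entropy. Fix a $k$-by-$\ell$ table $N$ with margins $p$ and $q$. Under independence, the grid with bin counts $p,q$ produces this table with probability
$$\binom nN\Big/\left[\binom np\binom nq\right]\le T^2e^{-nI(N/n)} .$$
Summing over tables and sizes shows that, under independence, $\max_{k\ell\le B}\hat I_{k,\ell}\ge s$ has probability at most $B^2T^3e^{-ns}$.

Take $s=I+2\varepsilon+3n^{-1}\log T$. Under $\mu$, the probability that both $\max\hat I_{k,\ell}\ge s$ and $\prod_ic(X_i,Y_i)\le e^{n(I+\varepsilon)}$ is then at most $B^2e^{-n\varepsilon}$, which is summable. By the strong law, the second event holds almost surely for all large $n$. Apply Borel–Cantelli and let $\varepsilon\downarrow0$. ∎

Lemma A.1 and (1) give $\liminf\mathrm{TIC}_e/W(B)\ge I$ almost surely for every diverging budget. If $B=o(n)$, then $\log T=o(n)$, and Lemma A.2 gives $\limsup\mathrm{TIC}/W(B)\le I$. Since $\mathrm{TIC}_e\le\mathrm{TIC}$, Theorem 2 follows. ∎

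## Appendix B. Proof of Theorem 3

Lemma A.1 settles the case $I=\infty$, so assume $I<\infty$. We first replace each entry by a deterministic optimization problem, and then identify the limit of that problem.

*Continuity.* The variable $N\log(N/x)-N+x$ has mean $\beta(x)$ and lies between $0$ and $(N-x)^2/x$. Hence $0\le\beta\le1$, and the central limit theorem with uniform integrability gives $\beta(x)\to1/2$ as $x\to\infty$. So $\beta$ is bounded and uniformly continuous. For each $\varepsilon>0$ there is therefore a $C_\varepsilon$ with
$$|\beta(x)-\beta(x')|\le\varepsilon+C_\varepsilon|x-x'|,\qquad|\Phi(s,z)-\Phi(s,z')|\le\varepsilon s+C_\varepsilon|z-z'| .\tag{2}$$
Also $0\le\Phi(s,z)\le s$ and $\Phi(\theta s,z)=\theta\,\Phi(s,z/\theta)$. Thus $\mathbf E\Phi(tUV,c)$ changes by $o(1)$, uniformly in $U$ and $V$, if $c$ changes by $o(1)$ in $L^1$ or if $tUV$ is multiplied by a factor that is uniformly $1+o(1)$. In particular, the suprema in Definition 4.1 are continuous in $t$.

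*Removing the randomness.* Consider a sequence with $\log^5n\le k\le\ell$ and $t_n=k\ell/n\to t>0$. With probability $1-o(1)$, every partition of the sample can be realized by lines in $n^{-3}\mathbb Z$. The number of $k$-by-$\ell$ grids with such lines is $\exp O(\ell\log n)=\exp O(n/\log^4n)$.

Changing one point changes $I(D_n|_G)$ by $O(n^{-1}\log n)$. As in [13], the bounded differences inequality then bounds the probability of a deviation $\varepsilon$ from the mean by $2\exp(-\Omega(\varepsilon^2n/\log^2n))$. This allows a union bound over the grids.

To compute the mean, note that the two marginal entropies have bias $O(\ell/n)=o(1)$ [7]. Replacing $n$ by a Poisson sample size changes $\mathbf E\sum_QN_Q\log N_Q$ by $O(\sqrt n\log n)$, where $N_Q$ is the count in cell $Q$. Therefore, uniformly over these grids,
$$I(D_n|_G)=I(\mu|_G)+\frac1n\sum_{Q}\beta\big(n\mu(Q)\big)+o_P(1).\tag{3}$$
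Since $n/\ell=k/t_n=\Omega(\log^5n)$, Chernoff's bound also shows that, with probability $1-o(1)$, all columns of the sample equipartition have width $(1+o(1))/\ell$.

*Upper bound.* Given $G$, add lines at the multiples of $1/\lceil\sqrt k\rceil$ on each optimized axis. This alters $o(n)$ cells, so it changes the second term of (3) by $o(1)$. The new grid $G'$ has mesh $o(1)$, so the cell averages $c_{G'}$ of $c$ tend to $c$ in $L^1$, uniformly in $G$.

Let $1/(\ell U)$ be the width of the column of $G'$ containing $X'$, and let $1/(kV)$ be the height of the row containing $Y'$. Then $\mathbf EU,\mathbf EV\le1+o(1)$, and
$$\frac1n\sum_{Q\in G'}\beta(n\mu(Q))=\mathbf E\,\Phi\big(t_nUV,\ c_{G'}(X',Y')\big).$$
Together with $I(\mu|_G)\le I$ and the continuity above, this gives $\hat I_{k,\ell}\le J_t+o_P(1)$. For $\hat I^e_{k,\ell}$ we have $U=1+o(1)$ uniformly, and we obtain the supremum restricted to $U\equiv1$.

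*Lower bound.* Fix admissible $U$ and $V$. By dominated convergence, we may assume that on each optimized axis the variable takes finitely many values and has mean strictly below $1$. Let $c_L$ be the cell average of $c$ on the uniform $L$-by-$L$ grid.

In each of the $L$ horizontal strips and for each value $v$ of $V$, reserve an interval of length $\mathbf P(Y'\in\text{strip},\,V=v)$. Cut it into rows of height $1/(kv)$ and one leftover row. Then add the lines at multiples of $1/\lceil\sqrt k\rceil$, and round all lines to $n^{-3}\mathbb Z$. This uses $k\,\mathbf EV+O(\sqrt k)\le k$ rows. Construct the columns from $U$ in the same way, or use the sample equipartition in the case of $\hat I^e_{k,\ell}$.

Counting cells gives
$$\frac1n\sum_Q\beta\Big(n\int_Qc_L\Big)\ge\mathbf E\,\Phi\big(tUV,c_L(X',Y')\big)-o(1).$$
By (2), replacing $c_L$ by $c$ on both sides costs an amount that tends to $0$ as $L\to\infty$. The mesh tends to $0$, so $I(\mu|_G)\to I$. Hence (3) gives the matching lower bound.

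*Summing the entries.* By Lemma A.2, all entries are bounded by a constant with probability $1-o(1)$. By (1), those with $\log^5n\le\min\{k,\ell\}\le n^{1/3}$ carry a fraction $1-o(1)$ of the weight, half on each side of the diagonal. For fixed $k$ in this range, as $\ell$ runs from $k$ to $B/k$, the ratio $k\ell/n$ traverses $[o(1),b+o(1)]$ in equal steps of size $o(1)$.

The convergence of single entries holds along every sequence, so it is uniform over these sizes when $k\ell\ge\varepsilon n$. Averaging and letting $\varepsilon\downarrow0$ proves the theorem. ∎

## Appendix C. Proof of Proposition 2

We first reduce the problem to counting pairs of points. We then show that a stiff axis has few essentially different partitions, and count pairs uniformly over them. The upper and lower bounds follow from this count. Laws with a singular part are treated last.

### C.1 Reduction to counting pairs

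The two lemmas in this subsection hold for all $2\le k\le\ell\le n$. Call two sample points *near* if their $X$-ranks differ by at most $30r$ and their $Y$-ranks by at most $30m$. Let $Z$ be the number of near pairs, and let $Z(G)$ be the number that share a cell of $G$.

With $a=\lfloor m\rfloor$, define the penalty of a vector $p$ of row counts by
$$\operatorname{Pen}(p)=\sum_i\pi(p_i),\qquad\pi(x)=\frac{(x-a)(x-a-1)}{2\max\{x,a+1\}} .$$
It is nonnegative and vanishes on balanced partitions. Define $\operatorname{Pen}(q)$ for column counts in the same way, using $r$.

**Lemma C.1.** *Every $k$-by-$\ell$ grid $G$ with bin counts $p,q$ satisfies*
$$n\big(I(D_n|_G)-f_{k,\ell}\big)\le(2\log2)\,Z(G)-\operatorname{Pen}(p)-\operatorname{Pen}(q).$$
*If $\lambda\le1/4$, both partitions are balanced, and there are $j$ disjoint pairs each lying within a cell, then the left side is at least $(2\log2)\,j$.*

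*Proof.* Let $\rho(x)$ be $x\log x$ minus the affine function that agrees with it at $a$ and $a+1$. Then $\sum_i\rho(p_i)=n(h_n(k)-H(p/n))$. With $\tilde\rho$ the analogous function for columns,
$$nI(D_n|_G)=n\big(h_n(k)+h_n(\ell)-\log n\big)+\sum_QN_Q\log N_Q-\sum_i\rho(p_i)-\sum_j\tilde\rho(q_j).\tag{4}$$
Since $h_n(k)\ge\log(k/2)$, the first term equals $nf_{k,\ell}$ when $\lambda\le1/4$. The second assertion now follows from $N\log N\ge(2\log2)\lfloor N/2\rfloor$.

For the first assertion, the error formula for linear interpolation gives $\rho(x)\ge\pi(x)$ at nonnegative integers. The affine function has slope at most $1+\log(a+1)$ and is negative at $0$, so also
$$\rho(x)\ge x\log\frac{x}{e(a+1)}.$$
Split each row with $x>L:=15(a+1)$ points into $\lceil x/L\rceil$ rows of at most $L\le30m$ points. By the chain rule for entropy, this lowers $\sum N_Q\log N_Q$ by at most $x\log(2x/L)$. Since $15>2e^2$,
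$$x\log(2x/L)\le\rho(x)-x\le\rho(x)-\pi(x).$$
Do the same for the columns. In the refined grid, any two points in one cell are near. Since $N\log N\le(2\log2)\binom N2$, the refined sum is at most $(2\log 2)Z(G)$. Substitute in (4), whose first term is at most $nf_{k,\ell}$. ∎

**Lemma C.2.** *Suppose $\mu$ has a density $c\in L^2$. For every Borel set $E$, the expected number of near pairs with a point in $E$ is at most $C\nu\|c\mathbf 1_E\|_2\|c\|_2$, where $C$ is absolute. In particular,*
$$\mathbf E\big(\hat I_{k,\ell}-f_{k,\ell}\big)=O(\lambda\|c\|_2^2).\tag{5}$$

*Proof.* We may assume $n\ge3$. Given two points whose coordinates on one axis differ by $d$, the number $N$ of points between them is $\mathrm{Bin}(n-2,d)$. For $s\ge1$,
$$\mathbf P(N\le s)\le e\,\mathbf Ee^{-N/s}\le e^{1-(n-2)d/(2s)} .$$
Take the geometric mean of this bound over the two axes. Two points with difference $(x,y)$ are then near with probability at most
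$$\exp\Big(1-\frac{n-2}{120}\Big(\frac{|x|}r+\frac{|y|}m\Big)\Big).$$
This kernel has integral $O(\nu/n^2)$, so Young's convolution inequality gives the first claim. Lemma C.1 then gives (5). ∎

### C.2 Links and templates

Fix a regular sequence. Then $\nu\ge\log^{10}n$ and $k=r/\lambda\to\infty$. Passing to subsequences, we may assume that the type of each axis does not depend on $n$.

Until Section C.6 we assume that $\mu$ has a density. Fix constants $K,\tau\ge1$ and a small $\delta>0$. Implied constants may depend on these, except that in $O_K(\delta)$ they depend only on $K$. Statements made for rows also hold for columns, with $(k,m)$ replaced by $(\ell,r)$.

Let $\mathcal E$ be the event that, on both axes, every interval $R\subset[0,1]$ contains a number $N(R)$ of sample coordinates satisfying
$$\big|N(R)-n|R|\big|\le C_0\log n\,\sqrt{1+N(R)} .\tag{6}$$
For a large absolute constant $C_0$ we have $\mathbf P(\mathcal E^c)\le n^{-3}$. This follows from Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$.

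Call a sample point *light* if $c\le K$ there, and put $g=c\,\mathbf 1\{c\le K\}$. A *link* is a pair of light points whose $X$-coordinates differ by at most $31/\ell$ and whose $Y$-coordinates differ by at most $31/k$. On $\mathcal E$, every near pair of light points is a link. Integrating the bound $g\le K$ over two, three or four points gives the following estimates, for any $s\ge m$.

- **(L1)** The expected number of links is $O(\nu)$. The expected number within vertical distance $s/n$ of the top or bottom of the square is $O(\nu s/n)$.
- **(L2)** The expected number of pairs of distinct links that share a point is $O(n^3/(k\ell)^2)=O(\nu\lambda)$.
- **(L3)** The expected number of pairs of distinct links within vertical distance $s/n$ of each other is $O(\nu\lambda+\nu^2s/n)=O(\nu\lambda s)$.

A *template* for the rows is a family of at least $(1-\delta)k$ disjoint intervals in $[0,1]$, each of length $(1-6\delta)/k$. It *fits* a partition if each interval lies inside a row and different intervals lie in different rows.

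**Lemma C.3.** *If the row axis is stiff, there is a deterministic collection of $e^{o(\nu)}$ templates with the following property. On $\mathcal E$, every row partition with $\operatorname{Pen}(p)\le\tau\nu$ is fitted by one of them.*

*Proof.* Let $d_i=\operatorname{dist}(p_i,[a,a+1])$. Since $\pi(p_i)\ge d_i^2/(2(p_i+a+1))$, Cauchy–Schwarz gives $(\sum d_i)^2\le6n\tau\nu$. Stiffness gives $k\le n\sqrt\lambda$. Hence
$$\sum_i|p_i-m|\le k+\sum_id_i=O(n\sqrt\lambda).\tag{7}$$

Let $0=y_0\le\dots\le y_k=1$ be the lines of the partition, and put $u_i=ky_i-i$. Divide the indices greedily into runs, starting a new run as soon as $u$ differs by more than $2\delta$ from its value at the start of the current run. Suppose consecutive runs start at $i$ and $j$, and let $N=p_{i+1}+\dots+p_j$. Then
$$m(u_j-u_i)=\big(n(y_j-y_i)-N\big)+\sum_{i<i'\le j}(p_{i'}-m).$$
By (6), either $N=\Omega(m^2/\log^2n)$ or $\sum_{i<i'\le j}|p_{i'}-m|>\delta m$. By (7), the number of runs is therefore at most
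$$1+O\Big(\frac{n\sqrt\lambda}m+\frac{n\log^2n}{m^2}\Big).$$
This is $o(k)$, and by stiffness it is also $O(\nu\log^{-5/2}n)$.

On each run, let $\tilde u$ be the starting value of $u$ rounded to $\delta\mathbb Z$, so that $|u_i-\tilde u|\le3\delta$ throughout the run. Whenever $i-1$ and $i$ belong to the same run, the interval
$$\Big(\frac{i-1+\tilde u+3\delta}k,\ \frac{i+\tilde u-3\delta}k\Big)$$
lies in row $i$. These intervals form a fitting template. It is determined by the starting index and the value $\tilde u$ of each run, and each run has $O(k^2)$ possibilities. So at most $\exp O(\nu\log^{-3/2}n)$ templates can arise, over all samples in $\mathcal E$. ∎

### C.3 A uniform count of links

We attach to each axis an *inner* relation, an *outer* relation, and a number $\theta$.

- **Equipartitioned columns in $\hat I^e$.** Both relations hold when two points lie in the same column. Put $\theta=1$.
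- **A stiff optimized axis.** There is one pair of relations for each template in Lemma C.3. The inner relation holds when $y,y'$ lie in the same interval. The outer relation holds in that case, and also when $|y-y'|\le31/k$ and at least one of $y,y'$ lies outside all the intervals. Put $\theta=1$.
- **A loose optimized axis.** The inner relation is $|y-y'|\le(1-2\delta)/k$, and the outer relation is $|y-y'|\le(1+2\delta)/k$. Put $\theta=2$.

The product $\theta_X\theta_Y$ is the relevant multiplier, $\omega_{k,\ell}$ or $\omega^e_{k,\ell}$.

For a row relation, let $S_y$ be the set of points related to $y$. For a column relation, let $\deg(i)$ be the number of $j\ne i$ with $X_j$ related to $X_i$. A template leaves length at most $7\delta$ uncovered, and under (6) it leaves at most $8\delta n$ sample points uncovered. So whenever (6) holds on the $X$-axis, every relation above satisfies $|S_y|\le62/k$ and $\deg(i)\le63r$, as well as
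$$\int_0^1\big|k|S_y|-\theta_Y\big|\,dy\le C\delta,\qquad\frac1n\sum_i\Big|\frac{\deg(i)}r-\theta_X\Big|\le C\delta,\tag{8}$$
with $C$ absolute.

**Lemma C.4.** *Choose one of these relations on each axis, and let $N$ be the number of links related on both axes. Uniformly over all choices,*
$$\Big|\frac N\nu-\frac{\theta_X\theta_Y}2\|g\|_2^2\Big|\le O_K(\delta)+o_P(1).$$

*Proof.* Condition on $X_1,\dots,X_n$ satisfying (6). The column relations are now deterministic, and the $Y_i$ are independent with densities $c(X_i,\cdot)$. The conditional mean of $N$ is
$$\frac12\sum_i\sum_{j\sim i}\int_0^1\int_{S_y}g(X_i,y)\,g(X_j,y')\,dy'\,dy .$$

Choose a continuous $\tilde g$ with $0\le\tilde g\le K$ and $\|g-\tilde g\|_1\le\delta$. Replacing $g$ by $\tilde g$ changes the mean by at most
$$O_K(r/k)\sum_i\int|g-\tilde g|(X_i,y)\,dy=\nu\big(O_K(\delta)+o_P(1)\big).$$
Related points are at distance $o(1)$, so replacing $\tilde g(X_j,y')$ by $\tilde g(X_i,y)$ costs $o(\nu)$. By (8) and the law of large numbers, the mean is thus
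$$\nu\Big(\tfrac12\theta_X\theta_Y\|g\|_2^2+O_K(\delta)+o_P(1)\Big),$$
uniformly over the relations.

For concentration, let $N_0$ be the largest number of disjoint links among those counted by $N$. For every choice of relations, $N-N_0$ is at most the single random variable in (L2). Both that variable and its conditional mean are $o_P(\nu)$.

We use Talagrand's inequality [14, Theorem 2.29] in the following form. Suppose a nonnegative integer-valued function $N_0$ of independent variables changes by at most $1$ when one variable changes, and that $N_0\ge j$ can always be certified by the values of at most $2j$ variables. If $M$ is a median, then
$$\mathbf P(|N_0-M|\ge x)\le4\exp\Big(-\frac{x^2}{8(M+x+1)}\Big).$$
Our $N_0$ has both properties as a function of the $Y_i$, and $M=O(\nu)$. So $M$ is within $O(\sqrt\nu)$ of the mean, and a deviation of $\varepsilon\nu$ has probability $e^{-\Omega(\nu)}$ for each fixed $\varepsilon>0$. A union bound over the $e^{o(\nu)}$ choices completes the proof. ∎

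### C.4 The upper bound

Assume $c\in L^2$, since otherwise there is nothing to prove. Let $G$ be an optimal grid for either statistic. Its mutual information is at least $f_{k,\ell}$, so by Lemma C.1 both penalties are at most $(2\log2)Z$. By Lemma C.2, they are at most $\tau\nu$ outside an event of probability $O(\|c\|_2^2/\tau)$. We work on $\mathcal E$ and outside that event.

Suppose the row axis is loose, and call a row *oversized* if it has more than $(1+\delta)m$ points. Such a row has $\pi(p_i)=\Omega(p_i)$, so oversized rows contain $O(\nu)$ points in total. By (6), they meet $O(\nu/m)$ of the $k$ horizontal strips of height $1/k$.

Let $L_j$ be the number of links whose lower point lies in strip $j$. By (L1) and (L3), $\mathbf E\sum_jL_j^2=O(\nu+\nu\lambda m)$. By Cauchy–Schwarz, the number of links inside oversized rows is at most
$$\Big(O(\nu/m)\sum_jL_j^2\Big)^{1/2}=O_P\big(\nu\sqrt{1/m+\lambda}\big)=o_P(\nu).$$
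Discard these links, and do the same for the columns if they are loose and optimized.

Every remaining link that lies within a cell satisfies the outer relation on both axes. On a loose axis this follows from (6), and on a stiff axis we use a template that fits $G$. By Lemma C.4,
$$Z(G)\le\nu\Big(\frac{\theta_X\theta_Y}2\|g\|_2^2+O_K(\delta)+o_P(1)\Big)+Z',$$
where $Z'$ counts near pairs with a point that is not light. Lemma C.2 gives $\mathbf EZ'\le C\nu\|c-g\|_2\|c\|_2$. Apply Lemma C.1, let $\delta\downarrow0$, and then let $K,\tau\to\infty$. This proves the upper bound in probability.

We also have $Z\le Z'+\#\{\text{links}\}+n^2\mathbf 1_{\mathcal E^c}$. By (L1) and (L2), the number of links divided by $\nu$ is bounded in $L^2$ for each $K$, while $\mathbf EZ'/\nu$ is small for large $K$. So $Z/\nu$ is uniformly integrable, and convergence in probability will imply convergence in $L^1$.

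### C.5 The lower bound

Here $c$ need not lie in $L^2$. On each axis that is stiff or is not optimized, use the equipartition. If the axis is stiff and optimized, also take a template that fits the equipartition. By Lemma C.4, at least
$$\nu\Big(\frac{\theta_X\theta_Y}2\|g\|_2^2-O_K(\delta)-o_P(1)\Big)\tag{9}$$
links satisfy both inner relations. By (L2), we can make them disjoint by discarding $o_P(\nu)$ of them. On the axes just treated, each of these links lies within a bin. It remains to achieve the same on a loose optimized axis, using a balanced partition. We describe the construction for rows.

Put $s=10m^2\log^3n$. Discard every link within vertical distance $s/n$ of another link or of the top or bottom of the square. By (L1), (L3) and $1/n\le\lambda$, the expected loss is $O(\nu\lambda s)=O(\nu/\log^2n)$. On $\mathcal E$, the ranks $R_1<R_2<\cdots$ of the lower points of the surviving links are at distance at least $s/2$ from each other and from $0$ and $n$. Within each link, the two ranks differ by at most $(1-\delta)m\le a-1$.

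Let $i_j=\lfloor(R_j-1)/m\rfloor$. Set
$$u_0=u_k=0,\qquad u_{i_j}=R_j-1-i_jm\in[0,m),$$
and interpolate linearly. Consecutive prescribed indices are at least $m\log^3n$ apart, so
$$|u_i-u_{i-1}|\le\log^{-3}n\le\operatorname{dist}(m,\mathbb Z).$$
Place the $i$th line just after rank $\lfloor im+u_i\rfloor$. Since $m+u_i-u_{i-1}\in[a,a+1]$, every row has $a$ or $a+1$ points, and the partition is balanced. Row $i_j+1$ begins at rank $R_j$, so it contains the $j$th link.

If both axes are loose and optimized, apply the construction to each. We obtain a balanced grid in which the number of disjoint pairs lying within cells is at least (9). Apply Lemma C.1, let $\delta\downarrow0$, and then let $K\to\infty$. Since $\|g\|_2^2\uparrow1+\chi^2$, this proves the lower bound for every law with a density.

### C.6 Laws with a singular part

Suppose the singular part of $\mu$ has mass $\sigma>0$. We equipartition both axes, which is admissible for both statistics. By Lemma C.1, it suffices to show that the number of disjoint pairs lying within cells, divided by $\nu$, tends to infinity in probability.

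Fix $K$ and $\delta$ with $1/\delta$ an integer. Tile the square by rectangles of width $\delta/\ell$ and height $\delta/k$, and let $v=\delta^2/(k\ell)$ be their area. Some compact Lebesgue-null set has mass at least $3\sigma/4$, and the tiles meeting it have total area $o(1)$. So for large $n$, the tiles of mass at least $Kv$ have total mass at least $\sigma/2$.

Give the sample points independent uniform marks. Using the marks, divide each such tile into as many events of probability exactly $Kv$ as possible, and call these events *boxes*. The boxes have total probability at least $\sigma/4$. Since $nKv\to0$, the expected number of boxes with at least two points is at least $(1-o(1))\sigma K\delta^2\nu/8$. The corresponding indicators are negatively correlated, because multinomial counts are negatively associated [15]. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $\sigma K\delta^2\nu/10$ such boxes.

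We now bound the number of pairs that share a box but are separated by the grid. Consider points $1$ and $2$ and condition on the others. Let $X'_{(j)}$ be the order statistics of the other $X$-coordinates, with $X'_{(0)}=0$ and $X'_{(n-1)}=1$. If the two points share a box and are separated by the line after rank $j$, then $X_1$ is within $\delta/\ell$ of $[X'_{(j-1)},X'_{(j)}]$. The union of these neighborhoods over all vertical lines has expected length at most $2\delta+\ell/(n-1)=2\delta+o(1)$. The same holds for horizontal lines.

Since the marginals are uniform, the expected number of separated pairs is at most
$$\binom n2Kv\,(4\delta+o(1))=(2+o(1))K\delta^3\nu .$$
By Markov's inequality, with probability at least $1-40\delta/\sigma-o(1)$, at least $\sigma K\delta^2\nu/20$ disjoint pairs lie within cells. Choosing $\delta$ small and then $K$ large completes the proof of Proposition 2. ∎

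## Appendix D. Proof of Theorem 4

Entries with $\max\{k,\ell\}>n$ equal their floor, so we may assume $B\le n^2$. Give each size $(k,\ell)$ with $2\le k\le\ell\le n$ and $n<k\ell\le B$ the *mass* $1/(k\ell\log k)$, and let $\Lambda$ be the total mass. Both $A_n$ and $A_n^e$ are of order $n\Lambda$. We show that Proposition 2 covers almost all of this mass.

**Lemma D.1.** *We have $\Lambda/\log\log n\to\infty$. Moreover, there are sets $\mathcal T_n$ of sizes, with mass $(1-o(1))\Lambda$, such that every sequence $(k_n,\ell_n)\in\mathcal T_n$ is regular.*

*Proof.* Let $L=\lceil\log_2(B/n)\rceil$, so that $L\to\infty$ and $L\le1+\log_2n$. For $0\le j<L$, let shell $j$ consist of the sizes with $2^jn<k\ell\le2^{j+1}n$. In this shell $k>2^j$ and $\lambda\asymp2^{-j}$.

For fixed $k$, the sum of $1/\ell$ over a shell is at most $2$. It is at least $1/4$ if $j+1\le L/4$ and $2^{L/4}\le k\le\sqrt n$. Summing $1/(k\log k)$ over this range gives $\Lambda=\Omega\big(L\log(2L^{-1}\log_2n)\big)$. Thus
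$$\Lambda=\Omega(L\log\log n)\ \text{ if }L\le\sqrt{\log n},\qquad\Lambda=\Omega(\sqrt{\log n})\ \text{ otherwise}.\tag{10}$$
This proves the first claim. We now remove three sets of mass $o(\Lambda)$.

*Sizes where $\lambda$ is not small.* Each shell has mass $O(\log\log n)$. We can therefore remove the first $j_n$ shells, with $j_n\to\infty$ slowly enough. On the remaining sizes $\lambda\to0$ uniformly.

*Sizes near a boundary.* Remove the sizes for which $r<\log^5n$, or for which $m^2\lambda$ or $r^2\lambda$ lies between $\log^{-5}n$ and $\log^5n$. In shell $j$ we have
$$r\asymp k2^{-j},\qquad m^2\lambda\asymp n^22^{-j}/k^2,\qquad r^2\lambda\asymp k^22^{-3j}.$$
So each condition confines $k$ to a range $[y,O(y\log^5n)]$ with $y\ge\max\{2,2^j\}$. The mass removed from shell $j$ is
$$O\Big(\log\Big(1+\frac{\log\log n}{j+1}\Big)\Big).$$
The sum over $j<L$ is both $O(L\log\log\log n)$ and $O((\log\log n)^2)$. By (10) it is $o(\Lambda)$.

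*Sizes with nearly integral bin counts.* An axis with $s^2\lambda\le1$ has at least $n^{2/3}$ bins. Put $\eta=\log^{-3}n$. For $y\le n$, the number of integers $i\in[y,2y]$ with $\operatorname{dist}(n/i,\mathbb Z)<\eta$ is $O(\eta y+n/y)$. Indeed, each of the $O(n/y)$ possible nearest integers confines $i$ to an interval of length $O(\eta y^2/n)$.

Summing over dyadic ranges, the sum of $1/i$ over all such $i\in[n^{2/3},n]$ is $O(\log^{-2}n)$. The sizes in which $k$ or $\ell$ is such an integer therefore have mass $O(1/\log n)$, and we remove them.

The remaining sizes form $\mathcal T_n$. ∎

To prove the theorem, suppose first that $\chi^2<\infty$, and split $\mathrm{TIC}-F_n$ into three parts.

- The entries with $k\ell\le n$ contribute $O_P(W(n))=o_P(n\Lambda)$, by Lemmas A.2 and D.1.
- The entries with $k\ell>n$ outside $\mathcal T_n$ and its transpose contribute $o(n\Lambda)$ in expectation, by (5).
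- On $\mathcal T_n$ and its transpose, the $L^1$ convergence in Proposition 2 is uniform, because it holds along every sequence. These entries contribute $(1+\chi^2+o_P(1))A_n$.

Now suppose $\chi^2=\infty$. Every entry contributes a nonnegative amount. Keep only $\mathcal T_n$ and its transpose, and truncate the ratios in Proposition 2 at a constant $K$. The truncated ratios tend to $K$ uniformly in $L^1$, so $\mathrm{TIC}-F_n\ge(K-o_P(1))A_n$. This holds for every $K$.

The argument for $\mathrm{TIC}_e$ is the same, with $\omega^e$ and $A_n^e$. ∎
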